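# Homophily Decomposition through a Single Clearing Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the two main theorems of Weng, Yang and Wang (2025): weak decomposition with compression equivalence, and strong decomposition with partition-induced transition. The setting is that of those theorems, in which the banks of a cluster trade one asset with exponential price impact and may sell negative amounts. Evaluating the clearing equation at one bank's break-even price gives, in closed form, the shock at which that bank changes sign. Both theorems follow from this formula and a one-line comparison of prices. We also show that the maximal bailout and bail-in clusters are unique and attain the highest and lowest clearing prices. At any fixed positive shock, leverage ratios alone can produce any division of a pre-regular chain into consecutive layers.

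**Keywords:** Homophily, Fire Sales, Aggregative Games, Decomposition.

## 1 Introduction

**Motivation** A bank that shares a market with other banks may have to sell when, on its own, it would have extended credit. Weng, Yang and Wang (2025), henceforth WYW, build a theory of homophily on this effect. Their Theorem 4.1 extracts two maximal clusters from any group of banks and follows them as a shock grows. Their Theorem 4.2 produces similar transitions at a fixed shock by changing the banks' attributes.

The original proofs locate each threshold implicitly. They use implicit differentiation and limiting arguments (Lemma C.1), a recursion over shock intervals, correspondences between assets, leverage and shocks (Lemmas C.2 and 4.7), and two-bank propositions proved in an online appendix. We ask whether the thresholds can simply be written down.

**Results** They can. Each bank has a break-even price, and it sells when the clearing price of its cluster exceeds that level. At its own break-even price the bank drops out of the clearing equation. Its sign is therefore decided by an explicit inequality, and the equilibrium never has to be computed (Lemma 3.2).

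Theorem 4.1 uses this test to identify the two maximal clusters and the shocks at which they change. The compression inequality holds because no subset of banks clears at a higher price than the maximal bailout cluster. Theorem 4.2 reads the same test as a condition on attributes. At a positive shock, leverage ratios alone can generate any consecutive layering of a pre-regular chain. If the chain is nondegenerate (Definition 4.2), assets alone can do the same, and market liquidity alone can set the size of the first layer.

The proofs are complete in the appendices. They take no derivatives and invoke no result of WYW. As in WYW's two theorems, each cluster holds a single asset. We do not treat their multi-industry clearing problem or their perfection dynamics.

**Related Literature** The closest work is WYW, and we know of no other proof of their theorems. The model and the notions of maximal cluster and chain are theirs. Their proof of Lemma C.1 already reduces clearing to one equation and compares a cluster's price with an entrant's break-even level. Their proof of Lemma 4.8 already uses the assets of a block's last bank to end the block. Our contribution is to remove the unknown price from that comparison, and to combine the resulting formula with an extremal property of the clusters.

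The techniques have precedents elsewhere. Expressing each action through one aggregate is the replacement-function method of Cornes and Hartley (2007). Andreoni and McGuire (1993) identify the contributors to a public good by ranking the levels at which individuals stop contributing, and our entry test is of this kind. Feinstein (2020) ranks banks by threshold prices in a different fire-sale model. Lemma 3.3 adapts a standard argument from fractional programming (Dinkelbach, 1967). Its conclusion parallels the optimality of revenue-ordered assortments under logit demand (Talluri and van Ryzin, 2004).

Section 2 sets out the model and Section 3 states the equilibrium properties. Section 4 states the two theorems, Section 5 discusses them, and Section 6 concludes.

## 2 Model

**Agents** A *subspace* is a finite nonempty set $\mathcal P$ of banks. Bank $i$ has assets $A_i>0$ and leverage ratio (equity over assets) $\theta^i\in[\bar\theta,1)$, where $\bar\theta\in(0,1)$ is the regulatory minimum. The price impact parameter is $\beta>0$.

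**Response to Crisis** After a shock $\varepsilon\in[0,1)$, bank $i$ must liquidate the notional amount

$$
s^i=A_i(1-c_i),\qquad c_i:=\frac{\theta^i-(1-\bar\theta)\varepsilon}{\bar\theta}. \tag{2.1}
$$

This is equation (3.1) of WYW. We call $c_i$ the bank's *break-even price*. The differences $c_i-c_j=(\theta^i-\theta^j)/\bar\theta$ do not depend on the shock.

**Clearing Process** A cluster $S\subseteq\mathcal P$ clears when its sales $x^i\in\mathbb R$ satisfy

$$
s^i=x^i+\Big(1-e^{-\beta\sum_{j\in S}x^j}\Big)A_i\qquad(i\in S). \tag{2.2}
$$

A negative sale is credit creation. We write $x^i_S$ for the solution and $\tilde x^i=x^i_{\{i\}}$ for the counterfactual monopoly solution. We abbreviate $S\cup\{j\}$ to $S+j$.

All formulas below hold for every real $\varepsilon$. A threshold outside $[0,1)$ is simply never reached.

## 3 Properties of Equilibrium

### 3.1 Existence and Uniqueness of Equilibrium

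For a cluster $S$ and $\kappa\in\mathbb R$, put

$$
G_S(\kappa)=\kappa-\exp\Big(\beta\sum_{i\in S}A_i(c_i-\kappa)\Big).
$$

**Lemma 3.1** (Clearing Price). *The function $G_S$ is strictly increasing and has a unique zero $\kappa_S$. System (2.2) has the unique solution*

$$
x^i_S=A_i(\kappa_S-c_i),
$$

*and $\kappa_S=\exp(-\beta\sum_{i\in S}x^i_S)$. In particular $\kappa_\varnothing=1$.*

### 3.2 Crowding-Out Effect

Define the *critical shock* of bank $j$ against $S$ by

$$
\varepsilon_j(S)=\frac{1}{1-\bar\theta}\left[\theta^j-\bar\theta\exp\Big(\frac{\beta}{\bar\theta}\sum_{i\in S}A_i(\theta^i-\theta^j)\Big)\right]. \tag{3.1}
$$

Note that $\varepsilon_j(S+j)=\varepsilon_j(S)$.

**Lemma 3.2** (Entry Test). *For every cluster $S$ and bank $j$, the numbers*

$$
x^j_{S+j},\qquad \kappa_S-c_j,\qquad -G_S(c_j),\qquad \varepsilon-\varepsilon_j(S)
$$

*have the same sign (positive, zero or negative). If $j\notin S$, then $\kappa_S-\kappa_{S+j}$ has that sign too.*

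Taking $S=\varnothing$ shows that $\tilde x^j$ has the sign of $s^j$.

**Lemma 3.3** (Extreme Prices). *Let $S\subseteq\mathcal P$.*

*(a) If $c_j\le\kappa_S\le c_i$ for all $i\in S$ and $j\in\mathcal P\setminus S$, then $\kappa_R\le\kappa_S$ for every $R\subseteq\mathcal P$.*

*(b) If $c_i\le\kappa_S\le c_j$ for all $i\in S$ and $j\in\mathcal P\setminus S$, then $\kappa_R\ge\kappa_S$ for every $R\subseteq\mathcal P$.*

### 3.3 Hierarchy and Homophily Transition

**Proposition 3.4** (Regime Transitions). *Let banks $h,l$ have $\theta^h\ge\theta^l$, and let $x^h,x^l$ be their sales when they clear together. Put*

$$
t_1=\varepsilon_l(\{h\}),\quad t_2=\varepsilon_l(\varnothing),\quad t_3=\varepsilon_h(\varnothing),\quad t_4=\varepsilon_h(\{l\}).
$$

*Then $t_1<t_2<t_3<t_4$ if $\theta^h>\theta^l$, and all four coincide otherwise. The regimes are as follows, with all inequalities strict in the interior of each interval.*

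| Shock | Bank $h$ | Bank $l$ |
|---|---|---|
| $\varepsilon\le t_1$ | $\tilde x^h\le x^h\le0$ | $\tilde x^l\le x^l\le0$ |
| $t_1\le\varepsilon\le t_2$ | $x^h\le\tilde x^h\le0$ | $\tilde x^l\le0\le x^l$ |
| $t_2\le\varepsilon\le t_3$ | $x^h\le\tilde x^h\le0$ | $0\le\tilde x^l\le x^l$ |
| $t_3\le\varepsilon\le t_4$ | $x^h\le0\le\tilde x^h$ | $0\le\tilde x^l\le x^l$ |
| $t_4\le\varepsilon$ | $0\le x^h\le\tilde x^h$ | $0\le x^l\le\tilde x^l$ |

The table contains the regime lists of WYW's Propositions 3.6 and 3.7. Their ignition condition is $t_1\le0$, which removes the first row. Their Type-2 transition has $\theta^h=\theta^l$, which removes the middle three.

## 4 Characterization of Clusters and Layers

### 4.1 Definitions of Invariants

**Definition 4.1** (Maximal Clusters; WYW, Definition 4.3). A set $S\subseteq\mathcal P$, possibly empty, is a *maximal bailout cluster* if:

1. $s^i<0$ and $x^i_S<0$ for all $i\in S$;
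2. for each $j\in\mathcal P\setminus S$ with $s^j\le0$, we have $x^j_{S+j}\ge0$, and $x^i_{S+j}<0$ for all $i\in S$.

It is a *maximal bail-in cluster* if:

1. $s^i\ge0$ and $x^i_S\ge0$ for all $i\in S$;
2. for each $j\in\mathcal P\setminus S$ with $s^j\ge0$, we have $x^j_{S+j}<0$, and $x^i_{S+j}\ge0$ for all $i\in S$.

WYW also require $\tilde x^j$ to have the indicated sign of $s^j$, which is automatic by Lemma 3.2.

**Definition 4.2** (Chains and Layers). A nonempty set $C$ of banks is a *negative pre-regular chain* if all its $s^i<0$, and a *positive pre-regular chain* if all its $s^i\ge0$. We list a negative chain by decreasing leverage ratio and a positive chain by increasing leverage ratio.

The *first layer* of $C$ is its maximal bailout cluster in the negative case and its maximal bail-in cluster in the positive case. Each later layer is the first layer of what remains. The chain is *nondegenerate* if its leverage ratios are distinct and $0<c_i\ne1$ for all its banks.

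### 4.2 Decomposition Theorems

Number the banks of $\mathcal P$ so that $\theta^1\ge\dots\ge\theta^n$. Put

$$
H_k=\{1,\dots,k\},\quad T_k=\{k,\dots,n\},\quad u_k=\varepsilon_k(H_k),\quad v_k=\varepsilon_k(T_k),
$$

with $H_0=T_{n+1}=\varnothing$, $u_0=v_0=+\infty$ and $u_{n+1}=v_{n+1}=-\infty$.

**Theorem 4.1** (Weak Decomposition and Compression Equivalence).

**1. Weak Decomposition.** *At every shock, $\mathcal P$ has exactly one maximal bailout cluster and exactly one maximal bail-in cluster, namely*

$$
\mathcal B(\varepsilon)=\{k:\varepsilon<u_k\},\qquad \mathcal B^{\mathcal I}(\varepsilon)=\{k:\varepsilon\ge v_k\}.
$$

*They are disjoint and not both empty. Removing them and repeating on the remainder exhausts $\mathcal P$ in at most $n$ rounds.*

**2. Compression Equivalence.**

*(a) The sequences $u_k$ and $v_k$ are non-increasing, with ties exactly where leverage ratios tie. For $1\le k\le n$, $u_k$ is the unique shock at which $\max_{i\in H_k}x^i_{H_k}=0$, and $v_k$ is the unique shock at which $\min_{i\in T_k}x^i_{T_k}=0$. For every $R\subseteq\mathcal P$,*

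$$
x^i_R\le x^i_{H_k}\le0\qquad\text{if } i\in H_k\cap R,\ \ \varepsilon\in[u_{k+1},u_k], \tag{4.1}
$$

$$
x^i_R\ge x^i_{T_k}\ge0\qquad\text{if } i\in T_k\cap R,\ \ \varepsilon\in[v_k,v_{k-1}]. \tag{4.2}
$$

*(b) Fix a nonempty cluster $S$ equal to $\mathcal B(\varepsilon_0)$ or $\mathcal B^{\mathcal I}(\varepsilon_0)$ for some shock $\varepsilon_0$, and a bank $j\in\mathcal P\setminus S$. As $\varepsilon$ varies, the total sales of $S$ and the sales of $j$ follow the regimes of Proposition 3.4. The cluster plays the role of $h$ in the bailout case and of $l$ in the bail-in case.*

*(c) In the bailout case of (b), $x^j_{S+j}\ge0$ for all $\varepsilon\ge0$ if and only if the ignition condition*

$$
\beta\ \ge\ \frac{\bar\theta\,\ln(\theta^j/\bar\theta)}{\sum_{i\in S}A_i(\theta^i-\theta^j)} \tag{4.3}
$$

*holds. In that case, for the subspace $S+j$, the interval in (4.1) with $H_k=S$ extends down to $\varepsilon=0$.*

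The sets $H_k$, in decreasing order of $k$, are WYW's successive clusters ${}_n\mathcal B$. Their inequality $\mathbf\Phi\le\tilde{\mathbf\Phi}\le\mathbf 0$ is (4.1) with $R$ the composite system. If $\mathbf\Phi$ is read as the monopoly solution instead, it is (4.1) with $R=\{i\}$.

For the second theorem fix $\varepsilon\in(0,1)$, write $\mathcal B$ and $\mathcal B^{\mathcal I}$ for the two clusters, and put

$$
N=\{i\in\mathcal P\setminus\mathcal B:s^i<0\},\qquad N^{\mathcal I}=\{i\in\mathcal P\setminus\mathcal B^{\mathcal I}:s^i\ge0\}.
$$

**Theorem 4.2** (Strong Decomposition and Partition-Induced Transition).

**1. Strong Decomposition.** *For any $M\subseteq N$ and $M^{\mathcal I}\subseteq N^{\mathcal I}$, the four possibly empty sets*

$$
\mathcal B\cup(N\setminus M),\qquad M,\qquad M^{\mathcal I},\qquad \mathcal B^{\mathcal I}\cup(N^{\mathcal I}\setminus M^{\mathcal I})
$$

*partition $\mathcal P$. The first has maximal bailout cluster $\mathcal B$, and the last has maximal bail-in cluster $\mathcal B^{\mathcal I}$.*

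**2. Partition-Induced Transition.** *Let $C$ be a pre-regular chain of $m$ banks, cut into consecutive nonempty blocks $K_1,\dots,K_r$. Keep $\varepsilon$ fixed.*

*(a) By changing only its leverage ratios, $C$ can be made a nondegenerate chain of the same sign and order whose layers are $K_1,\dots,K_r$.*

*(b) If $C$ is nondegenerate, these layers can also be obtained by changing only its assets, with leverage ratios held fixed.*

*(c) If $C$ is nondegenerate and $1\le k\le m$, its first layer has exactly $k$ banks for all $\beta$ in some nonempty open interval.*

*The changes in (a) and (b) can be made on several disjoint chains at once. For chains inside $N$ or $N^{\mathcal I}$, they can be chosen to leave $\mathcal B$, $\mathcal B^{\mathcal I}$, $N$ and $N^{\mathcal I}$ unchanged.*

WYW draw $M$ and $M^{\mathcal I}$ at random, and part 1 covers every draw. They state part 2 in words, as exact control through $\beta$, $A$ and $\theta$. Their proof specifies this as prescribing the size of the first layer in each of several chains (Lemma 4.8), or making every layer a singleton (Lemma C.2). Both are special cases of (a).

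## 5 Discussion

**Transitions under Joint Clearing** Layers describe what happens when one bank at a time joins a cluster. One can also prescribe the signs when a whole nondegenerate chain $C$ clears together. Give its $k$th bank assets $1/\delta$ and every other bank assets $\delta$. By Lemma 3.2, $x^j_C$ has the sign of

$$
\exp\Big(\beta\sum_{i\in C}A_i(c_i-c_j)\Big)-c_j.
$$

For small $\delta$, this is the sign of $1-c_k$ if $j=k$, and of $c_k-c_j$ otherwise. Hence exactly the banks after the $k$th reverse their stand-alone sign.

**Isomorphism** Bank $j$ is on the boundary of joining a bank $i$ with $\theta^i>\theta^j$ when $\varepsilon=\varepsilon_j(\{i\})$. By (3.1), this shock is strictly decreasing in $A_i$ and strictly increasing in $\theta^j$. The correspondences in WYW's Lemma 4.7 are these two maps and their inverses, on their ranges. Our proofs do not need them.

**Degenerate Chains** Parts 2(b) and 2(c) of Theorem 4.2 need a hypothesis. Banks with equal leverage ratios always share a layer, and a bank with $c_i\le0$ always lies in the first layer. Neither fact can be changed through assets or liquidity. Part 2(a) has no such restriction, so WYW's theorem, which allows leverage ratios to move, holds for all pre-regular chains.

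## 6 Conclusion

In the single-asset model, both decomposition theorems rest on the sign of $G_S(c_j)$. Solving for the shock gives compression equivalence. Solving for assets, leverage ratios or liquidity gives the partition-induced transition. The argument needs one price per cluster, and we make no claim about clusters holding several assets.

## Appendix A. Proof of Equilibrium Properties

### A.1 Proof of Lemma 3.1

The function $G_S$ is continuous and strictly increasing, with limits $\pm\infty$ at $\pm\infty$. So it has one zero. With $\kappa=\exp(-\beta\sum_{j\in S}x^j)$, system (2.2) reads $x^i=A_i(\kappa-c_i)$. These values reproduce $\kappa$ exactly when $G_S(\kappa)=0$. ∎

### A.2 Proof of Lemma 3.2

Bank $j$'s own term vanishes at $\kappa=c_j$, so

$$
-G_{S+j}(c_j)=-G_S(c_j)=\frac{1-\bar\theta}{\bar\theta}\big(\varepsilon-\varepsilon_j(S)\big).
$$

By Lemma 3.1, the first expression has the sign of $\kappa_{S+j}-c_j$, and hence of $x^j_{S+j}$. The second has the sign of $\kappa_S-c_j$.

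If $j\notin S$, then $G_S(\kappa_{S+j})=\kappa_{S+j}\big(1-\exp(\beta x^j_{S+j})\big)$. Since $\kappa_{S+j}>0$, the difference $\kappa_S-\kappa_{S+j}$ has the sign of $x^j_{S+j}$. ∎

### A.3 Proof of Lemma 3.3

In case (a), $R=S$ maximizes $\sum_{i\in R}A_i(c_i-\kappa_S)$ over $R\subseteq\mathcal P$. Thus $G_R(\kappa_S)\ge G_S(\kappa_S)=0$, and $\kappa_R\le\kappa_S$. In case (b), $R=S$ minimizes the sum, and both inequalities reverse. ∎

### A.4 Proof of Proposition 3.4

The order of the $t_i$ is immediate from (3.1). By Lemmas 3.1 and 3.2:

- $x^l$ and $\tilde x^h-x^h$ have the sign of $\varepsilon-t_1$;
- $\tilde x^l$ has the sign of $\varepsilon-t_2$;
- $\tilde x^h$ has the sign of $\varepsilon-t_3$;
- $x^h$ and $\tilde x^l-x^l$ have the sign of $\varepsilon-t_4$.

The table records these signs. ∎

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 4.1

**Proof of 1.** We first show that

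$$
\begin{aligned}
S\text{ is a maximal bailout cluster}&\iff S=\{i\in\mathcal P:c_i>\kappa_S\},\\
S\text{ is a maximal bail-in cluster}&\iff S=\{i\in\mathcal P:c_i\le\kappa_S\}.
\end{aligned} \tag{B.1}
$$

Either side of the first line implies $x^i_S<0$ for all $i\in S$, so assume this. Then $c_i>\kappa_S\ge1$ and $s^i<0$ for all members. An outsider with $s^j>0$ automatically has $c_j<1\le\kappa_S$. For any other outsider, Lemma 3.2 gives $x^j_{S+j}\ge0$ if and only if $c_j\le\kappa_S$. In that case $\kappa_{S+j}\le\kappa_S$, so the members' sales stay negative. This proves the first line.

For the second line, assume likewise that $x^i_S\ge0$ for all $i\in S$. Then $c_i\le\kappa_S\le1$ and $s^i\ge0$ for all members. An outsider with $s^j<0$ has $c_j>1\ge\kappa_S$. Any other outsider has $x^j_{S+j}<0$ if and only if $c_j>\kappa_S$. In that case $\kappa_{S+j}>\kappa_S$, so the members' sales stay nonnegative.

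By (B.1), a maximal bailout cluster must be some $H_k$, and a maximal bail-in cluster must be some $T_k$. By Lemma 3.2, the conditions for these sets to qualify are

$$
\begin{aligned}
c_{k+1}\le\kappa_{H_k}<c_k&\iff u_{k+1}\le\varepsilon<u_k,\\
c_k\le\kappa_{T_k}<c_{k-1}&\iff v_k\le\varepsilon<v_{k-1},
\end{aligned} \tag{B.2}
$$

where conditions on banks $0$ and $n+1$ are void.

The sum in (3.1) equals $\sum_{i\in\mathcal P}A_i\max(\theta^i-\theta^k,0)$ for $u_k$, and $\sum_{i\in\mathcal P}A_i\min(\theta^i-\theta^k,0)$ for $v_k$. Each is a non-increasing function evaluated at $\theta^k$. Hence $u_k$ and $v_k$ are strictly increasing functions evaluated at $\theta^k$. Both sequences are therefore non-increasing in $k$, and each line of (B.2) holds for exactly one $k$. This gives existence, uniqueness and the two formulas.

The clusters are disjoint because their members have $s^i<0$ and $s^i\ge0$ respectively. If both were empty, (B.1) would give $c_i\le1$ and $c_i>1$ for every bank. So every round removes at least one bank.

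**Proof of 2(a).** Monotonicity and the claim about ties were just shown. The number $\max_{i\in H_k}x^i_{H_k}$ has the sign of $\kappa_{H_k}-c_k$, which is that of $\varepsilon-u_k$. Similarly, $\min_{i\in T_k}x^i_{T_k}$ has the sign of $\varepsilon-v_k$.

For $\varepsilon\in[u_{k+1},u_k]$, Lemma 3.2 gives $c_{k+1}\le\kappa_{H_k}\le c_k$. Lemma 3.3(a) then gives $\kappa_R\le\kappa_{H_k}\le c_i$ for $i\in H_k$. Subtracting $c_i$ and multiplying by $A_i$ yields (4.1). For $\varepsilon\in[v_k,v_{k-1}]$, Lemmas 3.2 and 3.3(b) give $\kappa_R\ge\kappa_{T_k}\ge c_i$ for $i\in T_k$, which yields (4.2).

**Proof of 2(b).** Merge $S$ into one bank with assets $A_S=\sum_{i\in S}A_i$ and leverage ratio $\theta^S=\sum_{i\in S}A_i\theta^i/A_S$. Its break-even price $c_S$ satisfies

$$
A_S(\kappa-c_S)=\sum_{i\in S}A_i(\kappa-c_i)\qquad\text{for all }\kappa.
$$

The merger thus preserves $\kappa_S$, $\kappa_{S+j}$ and the total sales of $S$, at every shock. By (B.1), $\theta^S>\theta^j$ in the bailout case and $\theta^S<\theta^j$ in the bail-in case. Apply Proposition 3.4.

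**Proof of 2(c).** By Lemma 3.2, $x^j_{S+j}\ge0$ for all $\varepsilon\ge0$ if and only if $\varepsilon_j(S)\le0$. Solving (3.1) for $\beta$ turns this into (4.3), whose denominator is positive by (B.1). In the subspace $S+j$, bank $j$ comes last, so $u_{|S|+1}=\varepsilon_j(S)\le0$. ∎

### B.2 Proof of Theorem 4.2

**Proof of 1.** The banks with $s^i<0$ form the disjoint union $\mathcal B\cup N$. The others form the disjoint union $\mathcal B^{\mathcal I}\cup N^{\mathcal I}$. This gives the partition. A cluster satisfying (B.1) in $\mathcal P$ also satisfies it in every subset containing the cluster, which gives the last claim.

**Proof of 2.** List the chain as $1,\dots,m$ according to Definition 4.2, and suppose for now that all $c_i>0$. For $a\le k$ put

$$
D(a,k)=\sum_{i=a}^kA_i\,|c_i-c_k|.
$$

By Theorem 4.1 and Lemma 3.2, the first layer of $\{a,\dots,m\}$ is an initial segment. It contains $k$ if and only if $c_k>e^{\beta D(a,k)}$ in the negative case, or $c_k\le e^{-\beta D(a,k)}$ in the positive case. For either sign, that layer therefore equals $\{a,\dots,b\}$ whenever

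$$
\beta D(a,b)<|\ln c_b|\qquad\text{and, if }b<m,\qquad \beta D(a,b+1)>|\ln c_{b+1}|. \tag{B.3}
$$

For (a) and (b), it suffices to arrange (B.3) for every block $K_q=\{a,\dots,b\}$.

*(a)* Set $c_i=\exp(\pm\delta^q)$ on $K_q$, with the plus sign for a negative chain and the minus sign for a positive chain. As $\delta\downarrow0$, the corresponding ratios $\theta^i$ tend to $\bar\theta+(1-\bar\theta)\varepsilon\in(\bar\theta,1)$, so they are admissible for small $\delta$.

We have $D(a,b)=0<\delta^q=|\ln c_b|$. If $b<m$, then

$$
\frac{D(a,b+1)}{|\ln c_{b+1}|}\ \ge\ A_b\,\frac{\big|e^{\pm\delta^q}-e^{\pm\delta^{q+1}}\big|}{\delta^{q+1}}\ \longrightarrow\ \infty\qquad(\delta\downarrow0).
$$

So (B.3) holds for all blocks once $\delta$ is small. Its inequalities are strict, so they survive a small perturbation that separates the ratios within each block in the listed order.

*(b)* Give the last bank of each block assets $1/\delta$, and every other bank assets $\delta$. Since $A_b$ has coefficient zero in $D(a,b)$, we get $D(a,b)\to0$ as $\delta\downarrow0$, while $|\ln c_b|>0$. If $b<m$, then $D(a,b+1)\ge|c_b-c_{b+1}|/\delta\to\infty$. So (B.3) holds for small $\delta$.

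*(c)* Put $\beta_k=|\ln c_k|/D(1,k)$ for $2\le k\le m$, with $\beta_1=\infty$ and $\beta_{m+1}=0$. The numerators are positive and strictly decreasing in $k$, and the denominators are positive and strictly increasing. Hence $\beta_1>\dots>\beta_{m+1}$. For $\beta\in(\beta_{k+1},\beta_k)$, condition (B.3) holds with $a=1$ and $b=k$.

Finally, (a) and (b) alter only the banks of $C$, so disjoint chains can be treated independently. By (B.1),

$$
N=\{i:1<c_i\le\kappa_{\mathcal B}\},\qquad N^{\mathcal I}=\{i:\kappa_{\mathcal B^{\mathcal I}}<c_i\le1\},
$$

where $\kappa_{\mathcal B^{\mathcal I}}\le1\le\kappa_{\mathcal B}$. Altering banks of $N$ or $N^{\mathcal I}$ does not affect these two prices. Construction (b) leaves each $c_i$ fixed. For small $\delta$, construction (a) keeps each $c_i$ in its interval, since it moves $c_i$ close to $1$ on the same side. Thus (B.1) still holds for $\mathcal B$ and $\mathcal B^{\mathcal I}$, and all four sets are unchanged. ∎
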